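# Learning Belief Networks in Domains with Recursive Pseudo Independent Submodels Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

A *pseudo independent* (PI) submodel is a set of dependent variables that looks independent when examined in small parts. Large PI submodels can be learned cheaply if they are assembled from submodels found earlier and the search backtracks after each discovery. We show that this sequence of discoveries cannot in general be avoided by any efficient algorithm.

We construct strictly positive, bounded-degree domains of $n$ binary variables that a backtracking search learns in time $O(n^4\log n)$ from $O(\log n)$ cases. Assuming that sparse noisy parities are hard, these domains can be learned in polylogarithmic depth and fixed polynomial work if and only if $\mathrm{P}\subseteq\mathrm{NC/poly}$. If, in addition, small-space computations cannot be polynomially accelerated, then depth $n^{1-\varepsilon}$ is necessary even at bounded treewidth. The search achieves depth $O(n\log n)$. The lower bounds hold for arbitrary learners, even those that know the model up to the names of its variables. For statistical query learners we determine the exact number of rounds unconditionally.

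## 1 INTRODUCTION

Searches that add one link at a time fail on *pseudo independent* (PI) domains, where a set of variables is collectively dependent although its proper subsets are marginally independent [1]. Multi-link lookahead was introduced for such domains [2]. Hu and Xiang [3] found that lookahead alone is insufficient when PI submodels are recursively embedded. Learning one submodel can bring another within reach, so their algorithm ML backtracks after each success. They left open a formal treatment of the large submodels that become learnable in this way, and they conjectured that none of the search steps can be dropped.

Such a search uses two resources, lookahead and backtracking. The cost of lookahead is now well understood. Bounded-degree models with interactions of order $k$ can be learned in time $n^{O(k)}$ [4, 5]. Time $n^{\Omega(k)}$ is necessary for statistical algorithms [6], and for all algorithms if sparse noisy parities are as hard as believed [4].

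Much less is known about backtracking. Chu and Xiang [7] distribute the tests of one pass over many processors, but execute the passes in order. In supervised learning, the staircase property [8] describes a similar reuse of earlier discoveries. Adaptive statistical queries are known to beat nonadaptive ones [9], and the exponents of both have been determined for functions of a fixed number of variables [10]. These results do not constrain a learner that reads the data directly. Other limits on parallel learning restrict the form of the hypothesis [11], or concern membership queries to cryptographically designed concepts [12]. For belief networks, it has remained open whether a different algorithm could obtain the savings of backtracking without its long sequence of passes.

In this paper, we show that this is impossible under complexity assumptions. We first give a search, SL, that treats a learned submodel as a single unit. We then construct *chain models*, whose submodels have size $\Theta(k)$ and which SL learns in time $O(n^4\log n)$ for every fixed $k$. Our main result converts a shallow learner for chain models into a shallow circuit for an arbitrary computation. For every exponent $c$, there is a $k$ for which learners doing work $n^c$ obey Table 1.

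Table 1: Lower bounds for chain models. All have degree at most $8k$.

| Learner | Treewidth | Lower bound | Assumptions |
|---|---|---|---|
| arbitrary | unrestricted | depth not polylogarithmic | parity, $\mathrm{P}\not\subseteq\mathrm{NC/poly}$ |
| arbitrary | $O(\log n)$ | depth not polylogarithmic | parity, $\mathrm{SC}^2\not\subseteq\mathrm{NC/poly}$ |
| arbitrary | $O(1)$ | depth $n^{1-\varepsilon}$ | parity, Sequential Hypothesis |
| statistical | $O(1)$ | $\Omega(n)$ rounds | none |

The plan of the proof comes from cryptography. We use Yao's idea of a garbled circuit [13], and the observation of Bitansky et al. [14] that garbling turns worst-case sequential problems into time-lock puzzles. Our probability tables resemble the parity-and-majority function of Blum et al. [15]. The new ingredient is a garbling in which the keys are sets of domain variables and decryption is structure learning. Whatever the input of the computation, the part of the domain visible to an efficient learner is the same sparse model, up to renaming.

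We use standard terminology for Bayesian networks, I-maps, chordal graphs and junction trees. Section 2 gives definitions and assumptions. Section 3 presents SL. Section 4 identifies a class of domains in which SL learns everything that can be learned efficiently. Section 5 proves the main result, and Section 6 proves the unconditional bound.

## 2 BACKGROUND

A probabilistic domain model (PDM) is here a distribution $P$ over $n$ variables with values $\pm1$. We write $P_S$ for its marginal on $S$, and $\chi_S(x)=\prod_{v\in S}x_v$. Logarithms are to base two.

A set $S$ of at least three variables with $P_S=2^{-|S|}(1+\theta\chi_S)$, $\theta\ne0$, is a full PI model in the sense of [3]. Its variables are collectively dependent, while those in each proper subset are independent. We use the following quantitative form of the *general dependence* of [3].

**Definition 1 (Dependence)** *For $|S|\ge2$, let*
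$$\mathrm{dep}(S)=\min_{\{A,B\}}\|P_S-P_A\times P_B\|_1,$$
*where the minimum is over partitions of $S$ into two nonempty parts. The **links of** $S$ are all pairs of variables in $S$.*

A *learner* is a randomized Boolean circuit of fan-in two whose input is a dataset of independent cases. Its *size*, which includes its inputs, measures work. Its *depth* measures parallel time. Random permutations, random choices and biased signs can be generated in depth $O(\log n)$ by comparing random $n$-bit numbers. We ignore the exponentially small error of doing so.

The class $\mathrm{NC/poly}$ consists of the languages with circuits of polynomial size and polylogarithmic depth. The class $\mathrm{SC}^2$ consists of those decidable simultaneously in polynomial time and space $O(\log^2m)$, where $m$ is the input length.

Fix $\rho\in(0,1)$ throughout. An *example* for a set $S\subseteq\{1,\dots,N\}$ is a pair $(z,\xi\chi_S(z))$, where $z$ is uniform in $\{\pm1\}^N$ and $\xi$ is an independent sign of mean $\rho$.

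**Parity Hypothesis.** *For every $c$ there is a $k\geq 2$ such that, for all large $N$, no circuit of size $N^c$ recovers every $k$-set $S$ from examples with probability at least $2/3$.*

This is a weak form of the usual assumption that size $N^{\Omega(k)}$ is required. Known algorithms, such as that of [16], have an exponent linear in $k$. We need the standard decision version.

**Lemma 2** *Assume the Parity Hypothesis. For every $c\ge1$ there is a $k$ such that, for all large $N$, no circuit of size $N^c$ distinguishes examples for a uniformly random $k$-set from uniformly random pairs $(z,y)$ with advantage $N^{-c}$.*

Proof:

Suppose a circuit does. After we randomly permute the coordinates, its acceptance probability is the same for every $k$-set $S$. Now replace coordinate $i$ of every example by a fresh random sign. The distribution is unchanged if $i\notin S$, and becomes uniform if $i\in S$. Thus $O(N^{2c}\log N)$ independent runs for each $i$ recover $S$ with probability $2/3$. The total size is at most $N^{3c+4}$. Take the $k$ that the hypothesis provides for this exponent. □

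The next assumption is used only for the third row of Table 1.

**Sequential Hypothesis.** *For every $c$ and $\varepsilon>0$, there are $\gamma>0$ and a language, decidable simultaneously in space $O(m)$ and time $\tau=2^{\gamma m}$, that has no circuits of size $\tau^c$ and depth $\tau^{1-\varepsilon}$ for infinitely many $m$.*

This is a worst-case assumption, a small-space analogue of the non-parallelizing languages of [14]. A natural candidate is one bit of a long iteration of a hash function on $m$ bits. Here $\gamma$ is chosen so small that size $\tau^c$ is far too little to tabulate the function.

## 3 THE LEARNING ALGORITHM

ML measures a search step by its number of new links. Attaching one variable to a large learned clique therefore counts as a long lookahead, although only a variable and a clique have to be chosen. We count the choices instead. A set is *$\ell$-reachable* in a graph if it lies in the union of the closed neighborhoods of at most $\ell$ variables, called its *anchors*.

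The submodel lookahead algorithm (SL) tests reachable sets and backtracks wherever the graph has changed.

```
Algorithm SL
Input: A dataset, a number ℓ of anchors, a size bound η, a threshold δ.
Return: The learned graph.
begin
1   G := the empty graph;  A := the set of all variables;
2   while A is not empty do                                  {one round}
3     L := the empty set;
4     for each choice of at most ℓ anchors, at least one in A, do
5       for each set S, 2 ≤ |S| ≤ η, reachable in G from them, do
6         if the empirical dep(S) ≥ 3δ/4 then put the links of S in L;
7     A := the endpoints of links in L but not in G;         {backtracking}
8     add L to G;
9   return G;
end
```

To describe what SL learns, let $E_0$ be the empty graph. Obtain $E_{r+1}$ from $E_r$ by adding the links of every set $S$ that is $\ell$-reachable in $E_r$ and has $|S|\le\eta$ and $\mathrm{dep}(S)\ge\delta$.

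**Definition 3 (Recursive model)** *A PDM is **$\ell$-recursive** with parameters $(\eta,\delta,d)$ if:*

(R1) *The links of all sets with $|S|\le\eta$ and $\mathrm{dep}(S)\ge\delta/2$ form a graph of degree at most $d$.*

(R2) *Some $E_r$ is an I-map.*

**Theorem 4** *Fix $\ell,\eta,\delta,d$ and assume (R1). Given $O(\log n)$ cases, the following hold with probability at least $1-1/n$. For every $r$, the graph of SL after $r$ rounds contains $E_r$ and is contained in the graph of (R1). SL runs in time $O(n^\ell\log n)$. If (R2) also holds, SL returns an I-map of degree at most $d$.*

*SL can also be implemented in depth $O(n\log n)$ and size $O(n^{\ell+c_0})$, for an absolute constant $c_0$.*

Proof:

By Hoeffding's inequality and a union bound, $O(\delta^{-2}(2^\eta+\eta\log n))$ cases suffice to estimate all marginals on at most $\eta$ variables within $\delta/12$ in $L_1$ norm. Every empirical dependence is then within $\delta/4$ of its true value. A tested set is therefore accepted if its dependence is at least $\delta$, and only if it is at least $\delta/2$.

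A choice of anchors skipped in line 4 has been tested before with the same neighborhoods. Reachability is monotone in the graph, so both containments follow by induction on $r$.

Each neighborhood grows at most $d$ times. Each choice of anchors is thus examined at most $\ell d+1$ times, at cost $O(\log n)$ each time. There are at most $nd/2+1$ rounds.

In a circuit, one round lists the first $d$ neighbors of each variable, selects their data columns, performs all tests in parallel, and takes a disjunction for each link. Each operation has depth $O(\log n)$. The size per choice of anchors is polynomial in $n$ with an absolute exponent. □

How many rounds are needed? If each submodel contributes only a few new links, as in the examples of [3], the number does not grow with the domain.

**Proposition 5** *Assume (R1). Let $S_1,S_2,\dots$ have size at most $\eta$ and dependence at least $\delta$, and suppose their links form an I-map. If each $S_i$ has at most $j$ links that belong to no earlier set, then $E_d$ is an I-map for $\ell=j+1$.*

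Proof:

Fix a variable $v$, and list in order the sets that give $v$ a new neighbor. By (R1) there are at most $d$ of them. Each consists of $v$, neighbors supplied by earlier sets in this list, and at most $j$ other variables. Take $v$ and these other variables as anchors. By induction, the links of the $r$-th listed set are in $E_r$. Every link of the I-map at $v$ belongs to a listed set. □

The situation changes when learned submodels are reused as units, as we show next.

## 4 PROPERTY

When SL stops, could another efficient learner find more? We give a class of domains in which the answer is no.

**Definition 6 (Gate network)** *A **gate network** of block size $k$ has three kinds of variables: the members of disjoint **blocks** of size $k$, an ordered list of **gates**, and **free** variables. Each gate $g$ has a **key** $K(g)$, which is a union of at most two blocks, and a **payload** $M(g)$, which is a union of two other blocks. We require:*

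(G1) *Each block is in at most one key.*

(G2) *If a block is in both $M(g')$ and $K(g)$, then $g'$ precedes $g$.*

*The variables other than gates are independent and uniform. Each gate has the value*
$$x_g=\xi_g\,x_{\sigma_g}\,\chi_{K(g)}(x).$$
*Here $\sigma_g$ is uniform in $M(g)$ and $\xi_g$ is a sign of mean $\rho$. These are drawn independently for every gate and every case, and are not recorded.*

A gate network is a strictly positive Bayesian network of in-degree at most $4k$. Put $\delta=\rho/(2k)$. The marginal on the *family* $\{g\}\cup K(g)\cup M(g)$ is proportional to
$$1+\delta\sum_{v\in M(g)}\chi_{C(g,v)},\qquad C(g,v)=\{g,v\}\cup K(g).\tag{1}$$
If the key is nonempty, each $C(g,v)$ is a full PI submodel. Once the key is known, these submodels reveal the payload one variable at a time.

**Definition 7 (Open gate)** *Proceeding through the gates in order, call a gate **open** if each block of its key is in the payload of an open gate, and **closed** otherwise. A gate with an empty key has **level** 1. Any other open gate has as its level the least $r$ such that each of its key blocks is in the payload of an open gate of level less than $r$. The network $\Gamma^\circ$ is obtained from $\Gamma$ by making all closed gates free.*

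**Lemma 8** *Suppose each block is in at most $p$ payloads. Take $\ell=4$, $\eta=4k+1$ and $\delta=\rho/(2k)$. Then (R1) holds for some $d$ depending only on $k$ and $p$. If $g$ is open and has level $r$, then $E_r$ contains the links of every $C(g,v)$, and $E_{r+1}$ contains the links of the family of $g$. If all gates are open, the model is 4-recursive.*

Proof:

Join two variables if one is a parent of the other or if they have a common parent. The degree of this graph is bounded in terms of $k$ and $p$. If a set $S$ is disconnected in it, the components of $S$ are functions of disjoint collections of independent random variables, so $\mathrm{dep}(S)=0$. Each variable lies in a bounded number of connected sets of size at most $\eta$. This proves (R1).

Let $S=\{g\}\cup K(g)\cup M'$, where $\emptyset\ne M'\subseteq M(g)$, and let $\{A,B\}$ partition $S$. The sets $C(g,v)$ with $v\in M'$ cover $S$ and all contain $g$, so one of them meets both $A$ and $B$. By (1), its parity has mean $\delta$ under $P_S$ and mean zero under $P_A\times P_B$. Hence $\mathrm{dep}(S)\ge\delta$.

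We now use induction on the level $r$ of $g$. In $E_{r-1}$, each key block of $g$ lies in the neighborhood of a gate of lower level. These gates, together with $g$ and $v$, are at most four anchors for $C(g,v)$. Its links are therefore in $E_r$. The whole family is then reachable from $g$, so its links are in $E_{r+1}$.

If all gates are open, the sequence eventually contains the moral graph, which is an I-map. □

A *random naming* assigns the variables to the $n$ columns of the dataset by a uniformly random bijection. The same bijection is used for all cases.

**Theorem 9** *Assume the Parity Hypothesis. For every $c\ge1$ there is a $k$ such that the following holds for all large $n$. Let $\Gamma$ be a gate network of block size $k$ with $n$ variables, at least $n/2$ of them free. Give a circuit of size $n^c$ a randomly named dataset, together with the name of each gate of $\Gamma$. Its acceptance probabilities on data from $\Gamma$ and from $\Gamma^\circ$ differ by at most $n^{-c}$.*

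Proof:

Take $k$ from Lemma 2 for the exponent $c+4$. Let $\Gamma_i$ be the network in which the first $i$ closed gates have been made free. We compare $\Gamma_{i-1}$ with $\Gamma_i$.

Let $g$ be the $i$-th closed gate. It has a key block $B$ that is in the payload of no open gate. By (G2), all gates with $B$ in their payload precede $g$. They are closed, so they are already free in $\Gamma_{i-1}$. By (G1), $B$ is in no other key. Thus $g$ is the only child of the variables of $B$ in $\Gamma_{i-1}$, and it depends on them only through $\chi_B$.

Let $W$ consist of $B$ and the free variables of the original network $\Gamma$. Put $N=|W|$, so that $n/2\le N\le n$. Given pairs $(z,y)$ with $z\in\{\pm1\}^N$, build a dataset as follows.

Choose distinct random names for the variables outside $W$. These include all gates of $\Gamma$. For each pair, write $z$ in the $N$ remaining columns. Sample the variables outside $W\cup\{g\}$ as in $\Gamma_i$, which requires no value from $W$. Finally, draw $\sigma_g$ and set
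$$x_g=y\,x_{\sigma_g}\,\chi_{K(g)\setminus B}(x).$$

If the pairs are examples for a random $k$-set $S$, the result is a randomly named dataset from $\Gamma_{i-1}$, in which $S$ gives the names of $B$. If the pairs are uniform, the result is a randomly named dataset from $\Gamma_i$.

This construction followed by the given circuit has size at most $n^{c+3}\le N^{c+4}$. By Lemma 2, the two acceptance probabilities differ by at most $N^{-c-4}\le n^{-c-1}$. Summing over at most $n$ closed gates proves the theorem. □

Lemma 8 and Theorem 9 determine the learnable part of a network that satisfies both sets of conditions. SL finds the family of every open gate. No learner of size $n^c$ can tell whether the closed gates are present at all.

## 5 COMPLEXITY ANALYSIS

We now construct the hard domains. Let $Q=2^h$, where $h\ge0$. A *copy tree* is a complete binary tree of height $h$ whose nodes are blocks. Each inner node is the key of a *copy gate* whose payload consists of its two children. The leaves are numbered $0,\dots,Q-1$.

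**Definition 10 (Chain model)** *Let $T>w\ge2$. The **chain model** $\mathcal C(T,w,h)$ has two copy trees $U_t,V_t$ and a **step gate** $g_t$ for each $t=1,\dots,T$. The payload of $g_t$ consists of the roots of $U_t$ and $V_t$. Its key is empty if $t\le w$. Otherwise its key consists of leaf 0 of $U_{t-1}$ and leaf 0 of $V_{t-w}$. Free variables bring the total number of variables to $n=14kTQ^2$.*

For example, when $h=0$ and $w=2$, each tree is a single block. For $t>2$, the gate $g_t$ is a noisy copy of a random member of $U_t\cup V_t$, masked by the parity of $U_{t-1}\cup V_{t-2}$.

In a chain model, at least half of the variables are free, every block is in exactly one payload, and all gates are open. By Lemma 8 and Theorem 4, SL returns an I-map in time $O(n^4\log n)$. Each variable is in at most two families, so the moral graph has degree at most $8k$.

The treewidth is at most $(w+5)k$. To see this, form a path of clusters indexed by $t$. Cluster $t$ contains $g_t$, the roots of $U_t$ and $V_t$, and leaf 0 of each existing tree among $U_{t-1},U_t,V_{t-w},\dots,V_t$. For each of $U_t$ and $V_t$, attach to cluster $t$ a tree with one cluster per copy gate. That cluster contains the family of the gate and leaf 0 of its copy tree. The result is a junction tree covering all families. Thus, for fixed $k$ and $w$, chain models are decomposable Markov networks with bounded cliques.

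We ask very little of a learner. It *learns* a chain model if, with probability at least $2/3$ over a random naming, the data and its own coins, it outputs a set of names that includes $g_T$ and no free variable. The learner may depend on $k,T,w,h$, so it knows the entire model except for the names.

The usual goals of learning imply this one:

- From the minimal I-map, or from the output of SL, take the variables that have a neighbor.
- From rules that predict each variable from the others, take the variables predicted noticeably well on $O(\log n)$ held-out cases. A free variable has accuracy exactly $1/2$, so any constant advantage on $g_T$ suffices.

By (1), accuracy $(1+\delta)/2$ is attainable on $g_T$. An I-map of bounded degree or a sufficiently accurate density estimate therefore supplies suitable rules. The cost of evaluating the rules is charged to the learner.

The computation that we embed is the following. An instance of $\mathrm{REC}(T,w,h)$ consists of tables
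$$f_t:\{0,\dots,Q-1\}^2\to\{0,\dots,Q-1\},\qquad w<t\le T.$$
Its answer is $a_T$, where
$$a_1=\dots=a_w=0,\qquad a_t=f_t(a_{t-1},a_{t-w}).$$

**Theorem 11** *Assume the Parity Hypothesis. For every $c\ge1$ there is a $k$ such that the following holds whenever $n=14kTQ^2$ is large enough. If $\mathcal C(T,w,h)$ has a learner of size $n^c$ and depth $\Delta$, then a randomized circuit of size $n^{c+3}$ and depth $\Delta+O(\log n)$ solves every instance of $\mathrm{REC}(T,w,h)$ with probability at least $3/5$.*

Proof:

Take $k$ from Theorem 9 for the exponent $c+3$.

*The network.* Given the tables $f$, define a network $\Gamma_f$ that provides for every possible value of every $a_t$. It has copy trees $U_{t,a}$ and $V_{t,a}$ for all $1\le t\le T$ and $0\le a<Q$. For $t\le w$, there is one step gate. Its key is empty and its payload consists of the roots of $U_{t,0}$ and $V_{t,0}$. For $t>w$, there is a step gate $g_{t,a,b}$ for each pair $(a,b)$:

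- Its key consists of leaf $b$ of $U_{t-1,a}$ and leaf $a$ of $V_{t-w,b}$.
- Its payload consists of the roots of $U_{t,e}$ and $V_{t,e}$, where $e=f_t(a,b)$.

Each leaf is in the key of at most one step gate, and each inner node is in the key of only its own copy gate. Hence (G1) holds. Order the gates by $t$, placing for each $t$ the step gates first and then the copy gates from the roots down. This gives (G2).

There are at most $4TQ^2$ blocks and $3TQ^2$ gates, accounting for at most $7kTQ^2=n/2$ variables. Add free variables until there are $n$.

*Its open part.* Call a block *exposed* if it is in the payload of an open gate. We claim that the exposed blocks at time $t$ are exactly those of $U_{t,a_t}$ and $V_{t,a_t}$.

All blocks of a copy tree are exposed if its root is, and none are otherwise. The claim is therefore immediate for $t\le w$. For $t>w$, induction shows that $g_{t,a,b}$ is open exactly when $a=a_{t-1}$ and $b=a_{t-w}$. This gate exposes the two roots indexed by $f_t(a,b)=a_t$, which proves the claim.

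Thus $\Gamma_f^\circ$ retains one step gate and two copy trees at each time. All its other variables are uniform and independent of the rest. At most one leaf of each retained tree is in the key of a retained gate, and an automorphism of the tree moves that leaf to position 0. Consequently, for every $f$,
$$\Gamma_f^\circ\ \text{ is the PDM }\ \mathcal C(T,w,h),\ \text{ up to renaming.}\tag{2}$$
Under this renaming, $g_{T,a_{T-1},a_{T-w}}$ becomes $g_T$, and every other $g_{T,a,b}$ becomes a free variable.

*The circuit.* On input $f$, choose a random naming, sample a dataset from $\Gamma_f$, and run the learner. If its output contains the name of exactly one gate $g_{T,a,b}$, answer $f_T(a,b)$.

Sampling from $\Gamma_f$ does not require the values $a_t$. All block variables are drawn at once. Each gate then reads at most one table entry, selects one payload variable, and multiplies at most $2k+2$ signs. All gates and all cases are handled in parallel.

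Including the permutation of the columns, each case takes size $O(n^2)$ and depth $O(\log n)$, and there are at most $n^c$ cases. Choosing the naming and decoding the output take size $O(n^3)$ and depth $O(\log n)$. The stated size and depth follow.

*Correctness.* Fix $f$. Consider the test that receives a dataset and the names of the gates, runs the learner, decodes its output as above, and accepts if the answer is $a_T$. The tables and the value $a_T$ are built into this test, which has size at most $n^{c+3}$.

By (2), the test accepts data from $\Gamma_f^\circ$ with probability at least $2/3$. By Theorem 9, it accepts data from $\Gamma_f$ with probability at least $2/3-n^{-c-3}>3/5$. This is the success probability of our circuit. □

The network $\Gamma_f$ may have large degree and large treewidth, and the learner promises nothing about it. The learner nevertheless succeeds there, because it cannot distinguish $\Gamma_f$ from a chain model.

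It remains to express general computations as recurrences.

**Lemma 12** *Consider a Turing machine with a read-only input of length $m$ and a binary work tape of $s$ cells that halts within $\tau$ moves. Let $\beta$ and $w\ge2$ be integers with $2^\beta\ge m+s+2$ and $w\beta\ge s$. There is an instance of $\mathrm{REC}(w(\tau+1),\,w,\,3\beta+O(1))$ whose answer contains the final state. Each table entry depends on at most one input bit.*

Proof:

Divide the work tape into $w$ segments of $\beta$ cells. A value consists of one segment and a *control*, namely the state and the two head positions. This takes $3\beta+O(1)$ bits. Let 0 encode the initial control with a blank segment.

For $t=jw+i$, where $j\ge1$ and $1\le i\le w$, define $f_t(a,b)$ as follows. Take the control from $a$, and regard the segment in $b$ as segment $i$. If the machine has not halted and its work head is in segment $i$, perform one move. Return the resulting control and segment. Only the input bit addressed by $a$ is consulted.

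By induction, the control in $a_t$ and the segments in $a_{t-w+1},\dots,a_t$ form a configuration of the run. Each group of $w$ steps performs at least one move unless the machine has halted. There are $\tau$ such groups. □

**Theorem 13 (Main theorem)** *Assume the Parity Hypothesis. For every $c\ge1$ there is a block size $k$ with the following properties.*

(a) *Unless $\mathrm{P}\subseteq\mathrm{NC/poly}$, learners of size $n^c$ and polylogarithmic depth cannot learn all large chain models.*

(b) *Unless $\mathrm{SC}^2\subseteq\mathrm{NC/poly}$, this remains true for chain models with $w\le\log n$.*

(c) *Under the Sequential Hypothesis, for every $\varepsilon\in(0,1)$ there is a constant $w$ such that learners of size $n^c$ and depth $n^{1-\varepsilon}$ cannot learn all large chain models with this $w$.*

*Conversely, if $\mathrm{P}\subseteq\mathrm{NC/poly}$, there is a $c$ such that, for every $k$, all large chain models have learners of size $n^c$ and polylogarithmic depth.*

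Proof:

Take $k$ from Theorem 11, and suppose learners of size $n^c$ and depth $\Delta$ exist. Given a language, combine Lemma 12 with Theorem 11. Take the majority of $O(m)$ independent copies, so that the error is below $2^{-m}$, and fix coins that work on all inputs. The language then has circuits of
$$\text{size }O(mn^{c+3})\quad\text{and depth }\Delta+O(\log n),\qquad\text{where } m^2\le n=O(w\tau2^{6\beta}).\tag{3}$$

For (a), take any language in $\mathrm P$. We can choose $\beta=O(\log m)$ with $w$ and $\tau$ polynomial in $m$. Then $n$ is polynomial in $m$, and (3) puts the language in $\mathrm{NC/poly}$.

For (b), take a language in $\mathrm{SC}^2$, with $s\le C\log^2m$ and $C\ge2$. Choose $\beta=\lceil C\log m\rceil$ and $w=\lceil\log m\rceil\le\log n$. Again $n$ is polynomial in $m$, and (3) puts the language in $\mathrm{NC/poly}$.

For (c), take the language given by the Sequential Hypothesis for $2c+7$ and $\varepsilon/2$, with $s\le Cm$ and $\tau=2^{\gamma m}$. Choose
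$$\beta=\lceil\varepsilon\gamma m/20\rceil,\qquad w=\max\{2,\lceil20C/(\varepsilon\gamma)\rceil\}.$$
Then $w$ is constant and $n=O(\tau^{1+0.3\varepsilon})$. With $\Delta=n^{1-\varepsilon}$, the depth in (3) is $O(\tau^{1-0.7\varepsilon})$. For all large $m$, the language therefore has circuits of depth at most $\tau^{1-\varepsilon/2}$ and size at most $\tau^{2c+7}$. This is a contradiction.

For the converse, Theorem 4 and Lemma 8 give learners of size $O(n^{4+c_0})$ for every $k$. If $\mathrm P\subseteq\mathrm{NC/poly}$, the circuit value problem has circuits of polylogarithmic depth and of one fixed polynomial size. Use them to evaluate these learners. □

Part (c) nearly matches the depth $O(n\log n)$ of SL. If noisy parities require size $N^{\Omega(k)}$, our reductions give $k=O(c)$, and the bound on work is also tight up to a constant factor in the exponent. Indeed, SL with $\ell=4k+1$ finds an I-map in one round, using work $n^{O(k)}$. Under these assumptions, a polynomial reduction in depth costs work $n^{\Theta(k)}$, as does testing all candidate submodels at once.

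## 6 STATISTICAL IMPLEMENTATIONS

ML and SL use the data only to estimate marginals. For learners of this kind no hypothesis is needed.

A *statistical learner* [17] works in rounds. In each round it submits a batch of functions $\phi:\{\pm1\}^n\to[-1,1]$ and receives their expectations, each with an arbitrary error of at most $\alpha$. Its computation between rounds is unrestricted.

In $\mathcal C(T,w,h)$, the level of $g_t$ exceeds that of $g_{t-1}$ by $h+1$ whenever $t>w$. Hence $g_T$ has level
$$R=1+(T-w)(h+1).$$

**Theorem 14** *SL learns $\mathcal C(T,w,h)$ in $R$ rounds, with $O(n^4)$ queries of constant tolerance. For every statistical learner with $q$ queries of tolerance $\alpha$ and fewer than $R$ rounds, there are valid answers under which its success probability is at most*
$$\frac2n+\frac{qn}{\alpha}\binom{n/2}{k-1}^{-1/2}.$$

Proof:

The first statement follows from Lemma 8 and the proof of Theorem 4.

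For the second, fix the learner's coins and put $J=\binom{n/2}{k-1}$. Let $P$ be the randomly named model, and let $P_r$ result from making all gates of level above $r$ free. In the *reference run*, the queries of round $r$ receive their exact expectations under $P_r$. A query $\phi$ of round $r$ then depends only on the names in the families of gates of level below $r$. We claim that, averaging over the naming,
$$\mathbb E\,\bigl|\mathbb E_P\phi-\mathbb E_{P_r}\phi\bigr|\le n/\sqrt J.\tag{4}$$

Pass from $P$ to $P_r$ by making one gate free at a time, and consider the step for a gate $g$ of level above $r$. It has a key block $B$ in the payload of a gate $g'$ of level at least $r$. This block belongs to no family other than those of $g$ and $g'$, so $\phi$ does not depend on its names.

The change in the expectation of $\phi$ is an average over the value of $\sigma_{g'}$, so it suffices to bound it for each fixed value. Choose $B'\subset B$ of size $k-1$ with $\sigma_{g'}\notin B'$. Now $B'$ affects only $g$.

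Let $W$ consist of $B'$ and the free variables of the chain model, and condition on all names outside $W$. This fixes $\phi$. The set $S$ of names of $B'$ remains uniform among at least $J$ sets.

Let $z$ be the vector of values in the columns of $W$. Let $\phi_+$ and $\phi_-$ denote $\phi$ with $x_g$ set to $+1$ and $-1$. The change in expectation is, up to sign, the Fourier coefficient $\widehat\psi(S)=\mathbb E[\psi(z)\chi_S(z)]$ of
$$\psi(z)=\mathbb E\Bigl[\tfrac12(\phi_+-\phi_-)\,\rho\,x_{\sigma_g}\chi_{K(g)\setminus B'}(x)\Bigm|z\Bigr].$$
This function does not depend on $S$, and $|\psi|\le1$. By Parseval's identity and the Cauchy–Schwarz inequality, the average of $|\widehat\psi(S)|$ is at most $1/\sqrt J$. Summing over the gates proves (4).

By Markov's inequality and a union bound, all reference answers are valid except with probability $qn/(\alpha\sqrt J)$. When they are all valid, give them. Otherwise give exact answers.

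The output of the reference run depends only on the names in families of gates of level below $R$. Condition on the names of all variables other than $g_T$ and the free variables. This fixes the output, while the name of $g_T$ is uniform among more than $n/2$ remaining names. Success requires the output to contain that name and none of the other remaining names. This has probability at most $2/n$. □

For $h=0$ and $w=2$, the treewidth is at most $7k$ and $R=n/(14k)-1$. If $q/\alpha=o(n^{(k-3)/2})$, all $R$ rounds are necessary: with one round fewer, the success probability tends to zero.

## 7 CONCLUSION

Recursion allows PI submodels of any fixed size to be learned with a fixed polynomial exponent. We have shown that this saving can force a learner to make its discoveries one after another. Under the Parity Hypothesis, parallelizing the learning of chain models is equivalent to parallelizing all of polynomial time. Under the Sequential Hypothesis as well, nearly linear depth is necessary for strictly positive decomposable networks of bounded treewidth.

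These results give the informal conjecture of [3] two precise answers. If each submodel adds only a few links and (R1) holds, a bounded number of rounds suffices (Proposition 5). If learned submodels are reused as units, there are domains in which no round can be removed by an efficient statistical learner (Theorem 14), and in which, under the stated hypotheses, no other efficient learner does substantially better (Theorem 13).

The bounds for arbitrary learners are conditional. The converse in Theorem 13 shows that an unconditional proof of part (a) would separate $\mathrm P$ from $\mathrm{NC/poly}$. Theorem 9 characterizes the learnable part of gate networks only, and its extension to arbitrary strictly positive PI models remains open.
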